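# Distribution-free nonparametric estimation and prediction for one-dimensional diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional diffusion is observed at $n+1$ times with spacing $\Delta$. Nothing is assumed about the smoothness, growth or uniform ellipticity of its coefficients, about its mixing rate, or about $\Delta$. We show that the conditional distribution of the process $h$ steps ahead can nevertheless be estimated at a universal rate. Up to a factor $\ln^2 n$, the minimax risk in Kolmogorov distance over all positive recurrent models is
$$h^{-1/2}n^{-1/6}+(h/n)^{1/4}.$$
The bounds are non-asymptotic and their constants are numerical. The estimators depend on the data through ranks and order statistics, and are computed by linear programming. For $h=1$, a penalized choice of neighbourhood also gives an adaptive confidence band valid for every model.

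## 1. Introduction

Let $(X_t)$ be a stationary solution of the scalar equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$
observed at times $0,\Delta,\dots,n\Delta$, with $b$ and $\sigma$ unknown. The coefficients matter because they determine the law of the future of the process given its present state. We ask whether this law can be learned from the sole knowledge that the data come from a stationary diffusion, and at what rate.

The nonparametric theory of (1) is well developed under regularity conditions. For $\Delta\to0$ and $n\Delta\to\infty$, Hoffmann [11] obtained the minimax rates for $b$ and $\sigma^2$. Comte, Genon-Catalot and Rozenholc [3] attained them adaptively by penalized least squares. They assume smooth coefficients, uniform ellipticity, a drift condition giving geometric mixing, and $n\Delta^2\to0$. Gobet, Hoffmann and Reiß [8] treated fixed $\Delta$, and Chorowski [1] gave a volatility estimator for both regimes. Transition densities and operators are estimated under smoothness assumptions by Lacour [15], Sart [20], Nickl [19] and, from independent paths, Comte and Marie [4]. The resulting rates involve bounds on the unknown model.

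Less is known without such conditions. For general stationary ergodic series there are weakly consistent forecasts, but no uniform rate (see Morvai, Yakowitz and Algoet [17]). Han, Jana and Wu [9] found the minimax prediction risk for stationary Markov chains without a spectral gap. Their state space is finite and the risk grows with its size. Stochastic monotonicity has been used in place of smoothness for conditionally independent responses by Mösching and Dümbgen [18] and by Henzi, Ziegel and Gneiting [10]. These are the closest results we know. None gives a rate over all diffusions.

Two features of [3] suggest that such a rate may exist. The risk there is measured at the observed states. Also, the method works well on simulated models that violate its assumptions, and these models are increasing transforms of regular ones. We therefore measure the error at an observed state, with a loss that is invariant under increasing transformations. Put
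$$\rho_n(h)=h^{-1/2}n^{-1/6}+(h/n)^{1/4}.$$
Our main result is that, for all $\Delta>0$, $n\ge4$ and integers $1\le h\le n$,
$$c\,\rho_n(h)\le\inf_{\hat F}\ \sup_{b,\sigma}\ \mathbb E\sup_y\Big|\hat F(y)-\mathbb P\big(X_{(n+h)\Delta}\le y\mid X_0,X_\Delta,\dots,X_{n\Delta}\big)\Big|\le C\ln^2(n)\,\rho_n(h). \tag{2}$$
The supremum runs over all positive recurrent models, and $c,C$ are numerical constants. Thus (2) is a counterpart, for diffusions, of the distribution-free bound on the empirical distribution function of an independent sample.

The exponents can be understood as follows. Whatever its coefficients, a stationary scalar diffusion explores about $\sqrt n$ one-step neighbourhoods at most in $n$ steps. It has therefore typically visited its current neighbourhood at least $\sqrt n$ times, even if it is far from mixing. Estimating a monotone function from $\sqrt n$ observations costs $(\sqrt n)^{-1/3}$. At horizon $h$ this fine structure is damped by $h^{-1/2}$, but only $\sqrt{n/h}$ separate visits are available.

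Section 2 sets out the model and the risk. Section 3 deals with one-step estimation, and Section 4 with general horizons and optimality. Section 5 returns to the examples of [3]. The proofs are in Section 6, except for a deviation lemma, which is proved in Section 7.

## 2. Framework and assumptions

### 2.1. Model assumptions

The state space is an open interval $E$.

**Assumption 1.** The functions $b,\sigma$ are Borel, $\sigma^2>0$, and $(1+|b|)/\sigma^2$ is locally integrable on $E$.

**Assumption 2.** The scale density $s(x)=\exp(-2\int^x b/\sigma^2)$ is integrable at neither end of $E$. The speed density $m=1/(\sigma^2s)$ is integrable on $E$.

**Assumption 3.** The law $\pi$ of $X_0$ has density proportional to $m$.

Assumption 1 is the usual condition for weak existence and uniqueness, and Assumption 2 expresses positive recurrence ([13], Section 5.5). The process is stationary and reversible. We denote by $\mathcal D$ the class of all these models.

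### 2.2. Target and risk

The class $\mathcal D$ is stable under linear changes of time. We may and do take $\Delta=1$, so the data are $X_0,\dots,X_n$, with $n\ge4$. They are almost surely distinct. Let $(P_t)$ be the transition semigroup and
$$F_h(x,y)=\mathbb P(X_h\le y\mid X_0=x).$$
For an estimator $\hat F$ of $F_h$, set
$$d_i(\hat F)=\sup_y|\hat F(X_i,y)-F_h(X_i,y)|,\qquad 0\le i\le n.$$
By the Markov property, $d_n$ is the prediction loss in (2). The average of the $d_i$ is the analogue of the empirical norm of [3]. Our bounds hold for every $i$. Throughout, $c$ and $C$ are positive numerical constants whose values may change.

### 2.3. Natural scale and Green function

The estimators below commute with increasing homeomorphisms of the state space, and these maps leave the losses unchanged. For the analysis we can therefore put $X$ in natural scale. Then $E=\mathbb R$, $X$ is a local martingale, and $\pi$ is an atomless probability with full support. We normalize the scale so that the generator is $\mathcal L=\frac{d}{d\pi}\frac{d}{dx}$. The Dirichlet form is then $\int f'^2dx$ [7].

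We use two classical facts ([16]; [12], Chapter 4). First, $P_t$ has a continuous symmetric density with respect to $\pi$,
$$p_t(x,z)=\int_{[0,\infty)}e^{-\lambda t}\,\Gamma(d\lambda;x,z), \tag{3}$$
where $\Gamma(A;\cdot,\cdot)$ is a nonnegative definite kernel for each bounded Borel set $A$, and $\Gamma(\{0\};\cdot,\cdot)=1$. Second,
$$G_t(x,z):=\int_0^\infty e^{-u/t}p_u(x,z)\,du=\psi(x\wedge z)\,\varphi(x\vee z). \tag{4}$$
Here $\psi$ is increasing, $\varphi$ is decreasing, both are positive solutions of $df'=t^{-1}f\,d\pi$, and $\psi'\varphi-\psi\varphi'=1$.

The function $r_t(x)=G_t(x,x)$ will serve as the local unit of length at time scale $t$. The model enters our risk bounds only through the number
$$D_h=\int_{\mathbb R}\frac{dx}{r_h(x)\,r_n(x)}.$$
Lemma 1 below shows that, for every model in $\mathcal D$ and $1\le h\le n$,
$$1/n\le D_h\le 4/\sqrt{hn}. \tag{5}$$

## 3. One-step estimation

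### 3.1. Estimator with a fixed number of neighbours

Given an integer horizon $h$, let $K=\{0,\dots,n-h\}$. Fix $M\in\{1,\dots,n\}$. For a state $x$, let $B=B_M(x)=(x,x^+]$ be the shortest interval of this form that contains $M$ of the values $X_k$, $k\in K$. The empirical law of their successors is
$$\hat\nu=\frac1M\sum_{k\in K}\mathbf 1_B(X_k)\,\delta_{X_{k+1}}. \tag{6}$$
For $h=1$ we define $\hat F_{1,M}(x,y)=\hat\nu((-\infty,y])$. If $B$ does not exist, we use $\mathbf 1\{x\le y\}$ as the estimate, here and in Section 4.

### 3.2. Risk of the non-adaptive estimator

**Proposition 1.** *For every model in $\mathcal D$ and all $i$ and $M$,*
$$\mathbb E\,d_i(\hat F_{1,M})\le C\Big(MD_1\ln n+\sqrt{\ln(n)/M}\Big).$$

The first term is a bias, controlled without any smoothness assumption. The second is a stochastic error, controlled without mixing.

### 3.3. Adaptive estimator

Let $\Lambda=\kappa\ln n$, where $\kappa$ is the numerical constant of Lemma 4, and let $\operatorname{pen}(M)=2\sqrt{\Lambda/M}$. Since $F_1(\cdot,y)$ is nonincreasing, the bias of $\hat F_{1,M}$ has a known sign. We set
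$$F^-(x,y)=0\vee\max_M\{\hat F_{1,M}(x,y)-\operatorname{pen}(M)\},$$
the maximum being over those $M$ for which $B_M(x)$ exists. Define $F^+$ symmetrically: use neighbours to the left of $x$, add the penalty, minimize over $M$, and truncate at $1$.

**Theorem 1.** *For every model in $\mathcal D$, with probability at least $1-C/n$, we have $F^-\le F_1\le F^+$ everywhere. Moreover, for every $i$,*
$$\mathbb E\,[d_i(F^-)+d_i(F^+)]\le C\inf_M\{MD_1\ln n+\operatorname{pen}(M)\}\le C(D_1\ln^2n)^{1/3}.$$

By (5), the last quantity never exceeds $Cn^{-1/6}\ln^{2/3}n$. It is smaller for models that mix quickly (Section 5).

## 4. Estimation at a general horizon

### 4.1. Definition of the estimator

Let $2\le h\le n/4$. Following the $M$ neighbours for $h$ steps would leave a stochastic error of order $M^{-1/2}$, which is too large. We follow them for one step only, which gives $\hat\nu$. We then reweight the whole sample to imitate $\hat\nu$, and use it for the other $h-1$ steps. The principle is that of balancing weights in observational studies (Zubizarreta [21]).

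Divide $K$ into the blocks $K_j=K\cap[jh,(j+1)h)$. For an interval $I$, put
$$N(I)=\sum_{k\in K}\mathbf 1_I(X_{k+1}),\qquad N^*(I)=\max_j\sum_{k\in K_j}\mathbf 1_I(X_{k+1}).$$
Let $\alpha=(\alpha_I)$ be a probability vector indexed by the closed intervals with endpoints among the $X_{k+1}$, $k\in K$, singletons included. It defines
$$w_k(\alpha)=\sum_I\alpha_I\frac{\mathbf 1_I(X_{k+1})}{N(I)},\qquad \nu_\alpha=\sum_{k\in K}w_k(\alpha)\,\delta_{X_{k+1}},\qquad \widetilde{\operatorname{pen}}(\alpha)=\sum_I\alpha_I\sqrt{\frac{N^*(I)}{N(I)}}.$$
Let $\hat\alpha$ minimize $\widetilde{\operatorname{pen}}(\alpha)$ subject to
$$\big|\sqrt{\nu_\alpha(J)}-\sqrt{\hat\nu(J)}\big|\le2\sqrt{\Lambda/M}\quad\text{for all half-lines }J. \tag{7}$$
Ties are broken by a fixed rule based on ranks. The estimator is
$$\hat F_{h,M}(x,y)=\sum_{k\in K}w_k(\hat\alpha)\,\mathbf 1\{X_{k+h}\le y\}.$$

Condition (7) confines each $\nu_\alpha(J)$ to a known interval. Hence $\hat\alpha$ solves a linear program with $O(n^2)$ variables. The program is feasible, since singletons give $\nu_\alpha=\hat\nu$.

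### 4.2. Risk of the estimator

**Proposition 2.** *For every model in $\mathcal D$, every integer $2\le h\le n/4$, and all $i$ and $M$,*
$$\mathbb E\,d_i(\hat F_{h,M})\le C\ln^2(n)\Big(MD_h+\frac1{\sqrt{hM}}+\frac1M+\sqrt{hD_h}\Big).$$

In view of (5), one choice of $M$ serves all models and all horizons.

**Theorem 2.** *Let $1\le h\le n$. Suppose that $h$ is an integer, or that $h\ge4\lceil10\ln n\rceil^2$. There is an estimator $\hat F_h$ such that*
$$\sup_{\mathcal D}\ \max_{0\le i\le n}\mathbb E\,d_i(\hat F_h)\le C\ln^2(n)\,\rho_n(h).$$
*For integers $h\le n/4$ one can take $\hat F_h=\hat F_{h,M}$ with $M=\lceil n^{1/3}\rceil$.*

### 4.3. Optimality

**Theorem 3.** *For every real $h\in[1,n]$ and every estimator $\hat F$,*
$$\sup_{\mathcal D}\mathbb E\,d_i(\hat F)\ge c\rho_n(h)\quad(0\le i\le n),\qquad \sup_{\mathcal D}\frac1{n+1}\sum_{i=0}^n\mathbb E\,d_i(\hat F)\ge c\rho_n(h).$$
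*The suprema may be restricted to models with $C^\infty$ coefficients and $1\le\sigma^2\le4$ that satisfy the assumptions of [3]. The lower bound $c(h/n)^{1/4}$ remains valid if the whole path $(X_t)_{t\le n}$ is observed.*

Theorems 2 and 3 prove (2). They have several consequences.

The rate is not monotone in the horizon. It decreases from $n^{-1/6}$ at $h=1$ to $n^{-2/9}$ at $h=n^{1/9}$, and then increases.

In the original time unit, write $t=h\Delta$ and $T=n\Delta$. The second term of $\rho_n(h)$ is $(t/T)^{1/4}$, and it dominates exactly when $\Delta\le t\,(t/T)^{1/8}$. So at a fixed horizon $t$, and up to logarithms, discrete data attain the continuous-record rate precisely when $n\Delta^9$ is bounded.

If $\hat q_a$ is the $a$-quantile of $\hat F_{h,M}(X_n,\cdot)$, continuity of $F_h(X_n,\cdot)$ gives $|F_h(X_n,\hat q_a)-a|\le d_n(\hat F_{h,M})$. Theorem 2 therefore bounds the mean error in the *conditional* coverage of prediction intervals, uniformly over $\mathcal D$.

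We do not determine the exact logarithmic factor. Theorem 2 also leaves out the non-integer horizons below its threshold.

## 5. Examples

The simulations in [3] include the models
$$b(x)=-\theta x,\qquad \sigma(x)=\gamma\sqrt{1+x^2},\qquad \theta+\gamma^2/2>0,$$
whose invariant laws are rescaled Student distributions. They also include a model with $\sigma(x)=\gamma/\cosh x$, and one whose diffusion coefficient has two bumps. In these models $\sigma$ is unbounded or is not bounded away from zero, so the theorems of [3] do not apply. All of them belong to $\mathcal D$. Each is an increasing transform of a diffusion with unit volatility, and our losses are the same for both processes.

In these examples the transformed drift points inwards and has nonzero limits at infinity. The generator thus has a spectral gap $\lambda_0>0$. Theorem 1 adapts to any such gap, as we now show using Lemma 1 below.

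Put $A=1+1/(\lambda_0\Delta)$. By (3), in the normalization of Section 2, $t\le r_t\le t+Ar_1$. On the set $\{2^j\le r_1<2^{j+1}\}$ we therefore have $r_t\le3t$ for $t=A2^j$. By Lemma 1(iii), this set has length at most $36A2^j$. Hence
$$D_1\le\sum_{j\ge0}\frac{36A}{n\vee2^j}\le\frac{CA\ln n}{n}.$$
The risk in Theorem 1 is then at most $C(A/n)^{1/3}\ln n$, although the estimator does not use $A$.

## 6. Proofs

### 6.1. Preliminary lemmas

Write $V_t(x)=(x-r_t(x)/2,\ x+r_t(x)/2)$. The use of the diagonal Green function as a length scale is classical in Sturm–Liouville theory; see Davies and Harrell [6].

**Lemma 1.** *Let $0<u\le t$.*

(i) *The functions $G_t(x,\cdot)$ and $r_t$ are $1$-Lipschitz, and $G_t(x,z)\le r_t(z)$. Also $r_u\le r_t\le(t/u)r_u$ and $p_t(x,x)\le r_t(x)/t$.*

(ii) $\pi(V_t(x))\le2t/r_t(x)$.

(iii) $\int r_t^{-2}dx\le4/t$.

(iv) $\int(r_u/r_t)\,d\pi\le u\int(r_ur_t)^{-1}dx$.

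**Proof.** In (4), the functions $\psi'\varphi$ and $-\psi\varphi'$ are nonnegative and add up to one. With the monotonicity of $\psi$ and $\varphi$, this gives the first sentence of (i). The second follows from
$$r_t(x)=\int(\lambda+1/t)^{-1}\,\Gamma(d\lambda;x,x).$$
For (ii), note that $G_t(x,\cdot)\ge r_t(x)/2$ on $V_t(x)$ and that $\int G_t(x,\cdot)\,d\pi=t$.

The function $\psi$ is positive, increasing and convex, so $\psi'(-\infty)=0$. Thus $a=\psi'/\psi$ satisfies $0\le a(x)\le\pi((-\infty,x])/t$. Integrating the identity $a^2dx=t^{-1}d\pi-da$ gives $\int a^2dx\le1/t$. The same bound holds for $-\varphi'/\varphi$. These two functions add up to $1/r_t$, which proves (iii).

For (iv), take $\psi,\varphi$ with parameter $u$. We have $dr_u'=(2/u)r_u\,d\pi+2\psi'\varphi'\,dx$ and $|\psi'\varphi'|\le1/(4r_u)$. Therefore
$$\frac2u\,r_u\,d\pi\le dr_u'+\frac{dx}{2r_u}.$$
Divide by $r_t$ and integrate by parts. By (iii), the boundary terms vanish along suitable sequences. The term $dr'_u$ then contributes $\int r_u'r_t'\,r_t^{-2}dx\le\int(r_ur_t)^{-1}dx$. ∎

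The upper bound in (5) follows from (iii) and the Cauchy–Schwarz inequality. The lower bound follows from (iv) and $r_h/r_n\ge h/n$.

**Lemma 2.** *Put $\zeta_{t,x}(z)=1\wedge(|z-x|/r_t(x))$.*

(i) *The function $F_t(\cdot,y)$ is nonincreasing, and $P_t$ does not increase the Lipschitz constant of a bounded function.*

(ii) $|F_t(z,y)-F_t(x,y)|\le C\zeta_{t,x}(z)$ *for all $x,y,z$.*

(iii) $\mathbb E\,\zeta^2_{t,X_0}(X_u)\le32u/t$ *for all $u,t>0$.*

(iv) *If $B$ is an interval, so is $\{P_t\mathbf 1_B>a\}$ for every $a$.*

**Proof.** (i) Start independent copies $\xi,\xi'$ at $x_1<x_2$, and let them coalesce when they meet. Then $\xi'-\xi$ is a nonnegative local martingale, so $\mathbb E|\xi'_t-\xi_t|\le x_2-x_1$. Both assertions follow.

(ii) Write $r=r_t(x)$ and $V=V_t(x)$. We may assume $|z-x|\le r/4$. Split $\mathbf 1_{(-\infty,y]}=f_1+f_2$, where $f_1$ vanishes outside $V$ and $f_2$ vanishes on $V$.

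The function $f=P_tf_1$ takes values in $[0,1]$, so $|f'|\le1/r$ somewhere in $V$. By the spectral theorem, the variation of $f'$ on $V$ is
$$\int_V|\mathcal Lf|\,d\pi\le\pi(V)^{1/2}\,\|f_1\|_{L^2(\pi)}/t\le\pi(V)/t\le2/r.$$
Hence $|f'|\le3/r$ on $V$.

For $f_2$, use the coupling of (i) from the points $x$ and $z$. We have $f_2(\xi_t)=f_2(\xi'_t)$ unless one copy leaves $V$ strictly before the two meet. Rescale $V$ to $(-1,1)$ and consider, for $a\le a'$,
$$\chi(a,a')=1-\frac{(1+a)(1-a')}{(1-a)(1+a')}=\frac{2(a'-a)}{(1-a)(1+a')}.$$
This function is nonnegative and concave in each variable. The copies have zero covariation before meeting. By Itô's formula, $\chi(\xi,\xi')$ is a supermartingale up to meeting or exit. It tends to $1$ if exit comes first. The probability of that event is therefore at most the initial value of $\chi$, which is at most $C|z-x|/r$.

(iii) Let $f(x)=\int_0^xdz/r_t(z)$. Since $r_t$ is $1$-Lipschitz,
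$$|f(z)-f(x)|\ge\ln\big(1+|z-x|/r_t(x)\big)\ge\zeta_{t,x}(z)/2.$$
The spectral theorem, applied to truncations of $f$, gives $\mathbb E(f(X_u)-f(X_0))^2\le2u\int f'^2dx\le8u/t$.

(iv) The theorem of Karlin and McGregor [14] states that $\det[P_t\mathbf 1_{A_j}(x_l)]_{l,j}\ge0$ for points $x_1<x_2<x_3$ and ordered disjoint intervals $A_1,A_2,A_3$. Apply it to the partition of $\mathbb R$ with $A_2=B$. Let $a,a'\ge0$ be the two successive decrements of $P_t\mathbf 1_{A_1}$ along the $x_l$. Let $g,g'\ge0$ be the two increments of $P_t\mathbf 1_{A_3}$. The determinant equals $ag'-a'g$. If $P_t\mathbf 1_B$ were smaller at $x_2$ than at both $x_1$ and $x_3$, we would have $a<g$ and $g'<a'$. The determinant would then be negative. ∎

We record a localization. Let $R=r_{n^3}(x)$ and $V=V_{n^3}(x)$. By (3), $p_u$ is holomorphic in $\operatorname{Re}u>0$. Lemma 1 and the Cauchy–Schwarz inequality in (3) give, for $z,z'\in V$ and $\operatorname{Re}u\ge1/2$,
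$$\pi(V)\le2n^3/R,\qquad r_1(z)\ge R/(2n^3),\qquad |p_u(z,z')|\le3R. \tag{8}$$
Lemma 2(iii) gives
$$\mathbb P\big(X_u\notin V_{n^3}(X_0)\big)\le C/n^2,\qquad 0\le u\le n. \tag{9}$$

The next lemma takes the place of a mixing assumption. Fix $i$, $M$ and an integer $h\le n/4$. Put $x=X_i$ and $B=B_M(x)$. Let $|B|$ be the length of $B$, taken to be infinite if $B$ does not exist. Define
$$\mathcal E=\{|B|<r_h(x)/2\},\qquad \beta=1\wedge\frac{|B|}{r_h(x)},\qquad \gamma=\mathbf 1_{\mathcal E}\Big(1\wedge\frac{r_h(x)\pi(B)}{M}\Big)^{1/2}.$$

**Lemma 3.** *We have $\mathbb E\beta\le C(M\ln n+h)D_h$ and $\mathbb E\gamma\le C\sqrt{hD_h}$.*

**Proof.** We first show that, for an interval $I\subset V_h(x)$ with $\mu=\pi(I)>0$,
$$\mathbb P\Big(\sum_{k\in K}\mathbf 1_I(X_k)<M\ \Big|\ X_i=x\Big)\le C\,\frac{M/\mu+r_h(x)}{r_n(x)}. \tag{10}$$

Let $g_t=\sum_{k\ge1}e^{-k/t}p_k$. In (3), the kernel $G_t-g_t$ corresponds to the multiplier $1/a-1/(e^a-1)$, where $a=\lambda+1/t$. This multiplier lies between $0$ and $2/(1+\lambda)$. Hence $|G_t-g_t|(z,z')\le2\sqrt{r_1(z)r_1(z')}$. With Lemma 1(i), we get for all $t$
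$$|g_t(z,z')-r_t(x)|\le4r_h(x),\qquad z,z'\in V_h(x). \tag{11}$$

Start the chain at $x$, and let $\tau$ be the time of its $M$th visit to $I$ among the times $k\ge h$. The mean number of visits at times $1\le k<h$ is at most $e\int_Ig_h(x,\cdot)\,d\pi\le14\mu r_h(x)$. Split $\mathbb E_x\sum_{k\ge1}e^{-k/n}\mathbf 1_I(X_k)$ at $\tau$. The strong Markov property and (11) give
$$\mu\{r_n(x)-4r_h(x)\}\le14\mu r_h(x)+M+\mu\{r_n(x)+4r_h(x)\}\,\mathbb E_xe^{-\tau/n}.$$
Thus $\mathbb E_x(1-e^{-\tau/n})\le(M/\mu+22r_h(x))/r_n(x)$, which bounds $\mathbb P_x(\tau>n/4)$ up to a constant.

Apply this to $(X_{i+k})_k$ if $i\le n/2$, and by reversibility to $(X_{i-k})_k$ otherwise. In both cases the terms with $h\le k\le n/4$ have indices in $K$. This proves (10).

Put $q(x)=r_h(x)/r_n(x)$. By Lemma 1(iv), $\int q\,d\pi\le hD_h$. Using (10) with $I=(x,z]$,
$$\mathbb E(\beta\mid X_i=x)\le Cq(x)+\frac{C}{r_h(x)}\int_x^{x+r_h(x)/2}\Big(1\wedge\frac{M}{r_n(x)\,\pi((x,z])}\Big)dz.$$
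On the domain of integration, $r_h(z)/r_h(x)$ and $r_n(z)/r_n(x)$ lie in $[1/2,3/2]$. Also $\pi((x,z])\le2h/r_h(x)\le3n/r_n(z)$. Integrate against $\pi(dx)$, exchange the integrals, and substitute $\mu=\pi((x,z])$. The last term contributes at most
$$C\int\frac{dz}{r_h(z)}\int_0^{3n/r_n(z)}\Big(1\wedge\frac{M}{r_n(z)\mu}\Big)d\mu\le CMD_h\ln n.$$

If $\gamma>a>0$, the interval $(x,z]$ of mass $a^2M/r_h(x)$ lies in $V_h(x)$ and is strictly contained in $B$. By (10), this has conditional probability at most $Cq(x)/a^2$. Integration in $a$ gives $\mathbb E(\gamma\mid X_i=x)\le C\sqrt{q(x)}$. Jensen's inequality completes the proof. ∎

Finally, for intervals $I,J$, define
$$N(I,J)=\sum_{k\in K}\mathbf 1_I(X_k)\mathbf 1_J(X_{k+1}),$$
and its forward and backward compensators
$$A^+(I,J)=\sum_{k\in K}\mathbf 1_I(X_k)\,P_1\mathbf 1_J(X_k),\qquad A^-(I,J)=\sum_{k\in K}P_1\mathbf 1_I(X_{k+1})\,\mathbf 1_J(X_{k+1}).$$

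**Lemma 4.** *There is a numerical constant $\kappa\ge1$ with the following property. For every model and every integer $h\le n/4$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le C/n$ on which, with $\Lambda=\kappa\ln n$:*

(a) $|\sqrt{N(I,J)}-\sqrt{A^\pm(I,J)}|\le\sqrt\Lambda$ *for all intervals $I,J$;*

(b) *if $h\ge2$, then for all intervals $I$ and all $y$,*
$$\Big|\sum_{k\in K}\mathbf 1_I(X_{k+1})\big[\mathbf 1\{X_{k+h}\le y\}-F_{h-1}(X_{k+1},y)\big]\Big|\le\sqrt{\Lambda\,N^*(I)\,N(I)};$$

(c) $\sum_{k\in K_j}p_1(X_{k+1},z)\le C\ln^2(n)\,r_h(z)$ *for all $j$ and all $z$ in the convex hull of the data.*

Section 7 contains its proof.

### 6.2. Proof of Proposition 1 and Theorem 1

Let $h=1$ and work on $\Omega$. Suppose that $B=B_M(x)$ exists. By Lemma 4(a), $\hat F_{1,M}(x,y)$ is within $\operatorname{pen}(M)$ of
$$\frac1M\sum_{k\in K}\mathbf 1_B(X_k)\,F_1(X_k,y).$$
By Lemma 2(i) this average is at most $F_1(x,y)$, so $F^-\le F_1$ everywhere. For $x=X_i$, Lemma 2(ii) shows that the average is at least $F_1(x,y)-C\beta$. Therefore
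$$d_i(\hat F_{1,M})\le C\beta+\operatorname{pen}(M),\qquad d_i(F^-)\le C\beta+2\operatorname{pen}(M).$$
Both inequalities are trivial when $B$ does not exist, because then $\beta=1$.

Take expectations and apply Lemma 3. The event $\Omega^c$ adds at most $C/n$. The estimator $F^+$ is handled by reflection. The last inequality of Theorem 1 follows from (5) on choosing $M=\lceil(D_1\sqrt{\ln n})^{-2/3}\rceil$. ∎

### 6.3. Proof of Proposition 2

The bound is trivial if $M<4\Lambda$, so assume $M\ge4\Lambda$ and put $\delta=\sqrt{\Lambda/M}$. Outside $\mathcal E$, the loss is at most $1\le2\beta$. We now work on $\Omega\cap\mathcal E$, with $x=X_i$.

Fix $y$. Write $v=F_{h-1}(\cdot,y)$, and let $\bar\nu$ be the probability measure $A^+(B,\cdot)/M$. We decompose
$$\hat F_{h,M}(x,y)-F_h(x,y)=\big[\bar\nu(v)-F_h(x,y)\big]+\big[\nu_{\hat\alpha}(v)-\bar\nu(v)\big]+\big[\hat F_{h,M}(x,y)-\nu_{\hat\alpha}(v)\big],$$
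and call the three terms $T_1,T_2,T_3$. The bounds below do not depend on $y$.

*The term $T_1$.* The quantity $\bar\nu(v)$ is an average of values of $F_h(\cdot,y)$ on $B$. Lemma 2(ii) gives $|T_1|\le C\beta$.

*The term $T_2$.* By (7) and Lemma 4(a), $|\sqrt{\nu_{\hat\alpha}(J)}-\sqrt{\bar\nu(J)}|\le3\delta$ for every half-line $J$. Hence
$$|\nu_{\hat\alpha}(J)-\bar\nu(J)|\le6\delta\sqrt{\bar\nu(J)}+9\delta^2.$$
Let $\zeta=\zeta_{h,x}$ and $\omega^2=\bar\nu(\zeta^2)$. Since $r_{h-1}\ge r_h/2$, Lemma 2(ii) gives $|v-v(x)|\le C\zeta$. For $a>0$, the sets $J_a^\pm=\{\pm(v-v(x))>a\}$ are half-lines or empty, and $\bar\nu(J^\pm_a)\le C\omega^2/a^2$. From $v-v(x)=\int_0^1(\mathbf 1_{J^+_a}-\mathbf 1_{J^-_a})\,da$ we obtain
$$|T_2|\le C\delta\int_0^1\Big(1\wedge\frac\omega a\Big)da+C\delta^2\le C\delta\,\omega\ln n+C\delta^2.$$
The function $\zeta^2$ has Lipschitz constant $2/r_h(x)$. By Lemma 2(i), $\omega^2\le P_1(\zeta^2)(x)+2\beta$. Consequently,
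$$|T_2|\le C\ln(n)\Big(\delta\sqrt{P_1(\zeta^2)(x)}+\beta+\delta^2\Big). \tag{12}$$
By Lemma 2(iii), $P_1(\zeta^2)(x)$ has expectation at most $32/h$.

*The term $T_3$.* Lemma 4(b) gives $|T_3|\le\sqrt\Lambda\;\widetilde{\operatorname{pen}}(\hat\alpha)$. It is enough to exhibit one feasible $\alpha$ with a small penalty, and reversibility provides it.

Put $f=P_1\mathbf 1_B$ and $S=\sum_{k\in K}f(X_{k+1})=A^-(B,\mathbb R)$. Since $N(B,\mathbb R)=M$, Lemma 4(a) gives $|\sqrt{S/M}-1|\le\delta\le1/2$. By Lemma 2(iv), the sets $I_a=\{f>a\}$ are intervals. Let $\alpha^*$ give mass $N(I_a)\,da/S$ to $I_a$, for $0<a<1$, where we identify intervals containing the same sample points. Then
$$w_k(\alpha^*)=f(X_{k+1})/S,\qquad \nu_{\alpha^*}(J)=A^-(B,J)/S.$$
This vector is feasible, because
$$\big|\sqrt{\nu_{\alpha^*}(J)}-\sqrt{\hat\nu(J)}\big|\le\big|1-\sqrt{S/M}\big|+\frac{|\sqrt{A^-(B,J)}-\sqrt{N(B,J)}|}{\sqrt M}\le2\delta.$$

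Integrating Lemma 4(c) over $z\in B\subset V_h(x)$ gives
$$U:=\max_j\sum_{k\in K_j}f(X_{k+1})\le C\ln^2(n)\,r_h(x)\,\pi(B).$$
We have $N^*(I_a)\le U/a$, $N^*(I_a)\le N(I_a)\le n$ and $\int_0^1N(I_a)\,da=S$. Split the following integral at $a=n^{-2}$ and use the Cauchy–Schwarz inequality:
$$\widetilde{\operatorname{pen}}(\alpha^*)=\frac1S\int_0^1\sqrt{N(I_a)N^*(I_a)}\,da\le\frac1{nS}+\sqrt{\frac{2U\ln n}{S}}.$$
Since $S\ge M/4\ge\Lambda$ and $|T_3|\le1$, it follows that
$$|T_3|\le C\gamma\ln^2n+C/n. \tag{13}$$

Add the bound on $T_1$ to (12) and (13), take expectations, and apply Lemma 3. By (5), $hD_h\le C\sqrt{hD_h}$. The proposition follows. ∎

### 6.4. Proof of Theorem 2

If $h>n/6$, then $\rho_n(h)\ge c$, and any estimator with values in $[0,1]$ will do. For integers $h\le n/4$, insert (5) and $M=\lceil n^{1/3}\rceil$ in Propositions 1 and 2, noting that $1/M\le(h/n)^{1/4}$.

It remains to treat real $h$ with $4d^2\le h\le n/6$, where $d=\lceil10\ln n\rceil$. Let $H=[h/2,3h/2]$. For a polynomial $Q$ of degree at most $d$, Markov's inequality states that $\max_H|Q'|\le(2d^2/h)\max_H|Q|$. Hence $\max_H|Q|\le2\max_{H\cap\mathbb N}|Q|$. By duality there are numbers $c_j$, $j\in H\cap\mathbb N$, such that
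$$\sum_j|c_j|\le2,\qquad Q(h)=\sum_jc_jQ(j)\quad\text{whenever }\deg Q\le d.$$
Set $\hat F_h=\sum_jc_j\hat F_j$.

Let $V=V_{n^3}(x)$. By (8), the function $u\mapsto P_u\mathbf 1_{V\cap(-\infty,y]}(x)$ is holomorphic and bounded by $6n^3$ on the disc $|u-h|\le3h/4$. On $H$, it differs from its Taylor polynomial of degree $d$ at $h$ by at most $Cn^3(2/3)^d\le C/n$. Together with (9), this gives
$$\mathbb E\sup_y\Big|F_h(X_i,y)-\sum_jc_jF_j(X_i,y)\Big|\le C/n.$$
Since $\rho_n(j)\le C\rho_n(h)$ for $j\in H$, the theorem follows from the integer case. ∎

### 6.5. Proof of Theorem 3

We use two families of perturbations of Brownian motion. The first keeps the invariant measure fixed, as in the lower bound of [8]. The second keeps the diffusion coefficient fixed. Both are made positive recurrent at the end of the proof.

Fix $\Psi\in C_c^\infty((0,1))$, odd about $1/2$, with $|\Psi''|\le1/2$, $\Psi''\ge0$ on $[0,1/4]$ and $\Psi'(1/8)>0$. For $0<\varepsilon\le1$, $\ell>0$ and $\theta\in\{-1,0,1\}^{\mathbb Z}$, put
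$$m_\theta(x)=1+\varepsilon\sum_j\theta_j\Psi''(x/\ell-j).$$
We call $J_j=[j\ell,(j+1)\ell]$ the $j$th cell. Let $\xi$ have generator $m_\theta^{-1}d^2/dx^2$, and let $p^\theta_t$ be its transition density with respect to $m_\theta(x)\,dx$. Thus $p^0_t$ is the Gaussian kernel with variance $2t$.

**Lemma 5.** *We have $p^\theta_t\le Ct^{-1/2}$. If $m_\theta=m_{\theta'}$ outside a union of cells $J$, then*
$$|p^\theta_t-p^{\theta'}_t|(x,y)\le\frac{C\varepsilon\ell^2}{t^{3/2}}\Big[\frac1{\sqrt t}\int_Je^{-c(|x-z|+|z-y|)/\sqrt t}\,dz+\big(\mathbf 1_J(x)+\mathbf 1_J(y)\big)e^{-c|x-y|/\sqrt t}\Big].$$

**Proof.** For $|\arg\lambda|\le3\pi/4$, let $R^\theta_\lambda$ be the kernel of $(\lambda m_\theta-d^2/dx^2)^{-1}$. We claim that
$$|\lambda|^{1/2}|R^\theta_\lambda(x,y)|+|\partial_yR^\theta_\lambda(x,y)|\le Ce^{-c|\lambda|^{1/2}|x-y|}. \tag{14}$$
We use the argument of Combes and Thomas [2], which needs only $1/2\le m_\theta\le3/2$. By scaling, assume $|\lambda|=1$. The form $\lambda^{-1/2}\int(|f'|^2+\lambda m_\theta|f|^2)$ has real part at least $c\|f\|^2_{H^1}$. It remains coercive after conjugation by $e^{\phi}$, if $\phi$ is bounded and $\|\phi'\|_\infty$ is below a small constant. Apply the Lax–Milgram lemma with right-hand side $\delta_x$, taking for $\phi$ the truncations of $c|\cdot-x|$. This bounds $e^{c|\cdot-x|}R^\theta_\lambda(x,\cdot)$ in $H^1$, and hence uniformly. The derivative bound follows from the equation $\partial_y^2R^\theta_\lambda=\lambda m_\theta R^\theta_\lambda$ on either side of $x$.

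Next, $m_\theta-m_{\theta'}=H''$ for a smooth function $H$ supported in $J$, with $|H|\le C\varepsilon\ell^2$. The resolvent identity reads
$$(R^\theta_\lambda-R^{\theta'}_\lambda)(x,y)=-\lambda\int H''(z)\,R^\theta_\lambda(x,z)\,R^{\theta'}_\lambda(z,y)\,dz.$$
Integrate by parts twice, using $\partial_z^2R^\theta_\lambda(x,z)=\lambda m_\theta R^\theta_\lambda(x,z)-\delta_x$ and the same equation for $\theta'$. By (14), the modulus is at most
$$C\varepsilon\ell^2\Big[|\lambda|\int_Je^{-c|\lambda|^{1/2}(|x-z|+|z-y|)}dz+|\lambda|^{1/2}\big(\mathbf 1_J(x)+\mathbf 1_J(y)\big)e^{-c|\lambda|^{1/2}|x-y|}\Big].$$

The kernel $R^\theta_\lambda$ is the Laplace transform of $p_t^\theta$. Invert it along the rays $\arg\lambda=\pm3\pi/4$, $|\lambda|\ge1/t$, joined by the arc $|\lambda|=1/t$. On this contour, $\int|e^{\lambda t}||\lambda|^a|d\lambda|\le Ct^{-a-1}$ for $a\in\{-1/2,1/2,1\}$. Both assertions follow. ∎

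*Separation.* From now on $\theta\in\{-1,1\}^{\mathbb Z}$. For $q\in\{1,1/2\}$, the observed process is $Y=\Phi_\theta(\xi)$, where
$$\Phi_\theta(x)=\frac1Z\int_0^xm_\theta^q,\qquad Z=\int_0^1(1+\varepsilon\Psi'')^q.$$
As $\Psi''$ is odd about $1/2$, the map $\Phi_\theta$ fixes each point of $\ell\mathbb Z$. Its restriction to $J_j$ depends only on $\theta_j$, and $1/2\le\Phi_\theta'\le2$.

Lemma 5 with $\theta'=0$ gives $\int|p^\theta_h-p^0_h|(x,y)\,dy\le C\varepsilon\ell^2/h$. Two integrations by parts give
$$\Big|\int_{-\infty}^{j\ell}p^0_h(x,y)\,(m_\theta(y)-1)\,dy\Big|\le C\varepsilon\ell^2/h.$$
With $\mathcal N$ the standard normal distribution function, the transition function of $Y$ therefore satisfies
$$\Big|F^\theta_h(u,j\ell)-\mathcal N\Big(\frac{j\ell-\Phi_\theta^{-1}(u)}{\sqrt{2h}}\Big)\Big|\le C\varepsilon\ell^2/h. \tag{15}$$

Let $\theta,\theta'$ differ only at $j$, with $\theta_j=1$. The choice of $\Psi$ gives $\Phi_\theta-\Phi_{\theta'}\ge c\varepsilon\ell$ on $[(j+\frac18)\ell,(j+\frac14)\ell]$. The image $J_j^0$ of this interval under $\Phi_\theta$ has length at least $\ell/16$, and $|\Phi_\theta^{-1}-\Phi_{\theta'}^{-1}|\ge c\varepsilon\ell$ on $J^0_j$. Suppose that $\ell\le\eta\sqrt h$, for a small enough numerical constant $\eta$. Then (15) yields
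$$|F^\theta_h(u,j\ell)-F^{\theta'}_h(u,j\ell)|\ge c\,\varepsilon\ell/\sqrt h,\qquad u\in J^0_j. \tag{16}$$

We now show, for two choices of parameters, that a path started at $u$ cannot distinguish $\theta$ from $\theta'$.

*First family:* $q=1$, $\varepsilon=1$, $\ell=\eta n^{-1/6}$. The one-step Lebesgue density of $Y$ is $f^\theta(u,v)=p^\theta_1(\Phi_\theta^{-1}(u),\Phi_\theta^{-1}(v))$.

If $u,v\notin J_j$, the arguments are the same for $\theta$ and $\theta'$. Lemma 5 then gives
$$(\sqrt{f^\theta}-\sqrt{f^{\theta'}})^2\le|f^\theta-f^{\theta'}|\le C\ell^3e^{-c\operatorname{dist}(u,J_j)-c\operatorname{dist}(v,J_j)}.$$

If $u$ or $v$ lies in $J_j$, compare both kernels with $p^0_1$ by Lemma 5. Each error is at most $C\ell^2e^{-c|u-v|}$, and the arguments of the two Gaussian kernels differ by at most $\ell$. Hence
$$(\sqrt{f^\theta}-\sqrt{f^{\theta'}})^2\le C\ell^2e^{-c|u-v|}.$$

It follows that $a(u)=\int(\sqrt{f^\theta}-\sqrt{f^{\theta'}})^2(u,v)\,dv$ satisfies $\sup a\le C\ell^2$ and $\int a\le C\ell^3$.

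Let $Q_k,Q'_k$ be the laws of $(Y_0,\dots,Y_k)$ under $\theta,\theta'$, from a common starting point. From step $k$ to step $k+1$, their squared Hellinger distance increases by $\int a(y_k)\sqrt{dQ_k\,dQ_k'}$. This is at most $\frac12(\mathbb E_\theta+\mathbb E_{\theta'})\,a(Y_k)$. For $k\ge1$, the density of $Y_k$ is at most $Ck^{-1/2}$. After $n$ steps, the squared Hellinger distance is therefore at most
$$C(\ell^2+\ell^3\sqrt n)\le C\eta^2.$$
For this family, the separation (16) is of order $h^{-1/2}n^{-1/6}$.

*Second family:* $q=1/2$, $\ell=\eta\sqrt h$, $\varepsilon=\eta(h/n)^{1/4}$. By Itô's formula, $Y$ has the constant diffusion coefficient $\sqrt2/Z$. Its drift is bounded by $C\varepsilon/\ell$, and is the same for $\theta$ and $\theta'$ outside $J_j$. By Girsanov's theorem and Lemma 5, the Kullback divergence between the laws of the continuous paths on $[0,n]$ is at most
$$C(\varepsilon/\ell)^2\int_0^n\ell\,t^{-1/2}dt\le C\eta.$$
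For this family, the separation (16) is of order $(h/n)^{1/4}$.

Fix $\eta$ so that, in both families, the total variation distance is at most $1/8$.

*Passage to stationary models.* Take a large $R\in2\ell\mathbb N$ and keep the coefficients of $Y$ on $[-R,R]$. Near $\pm R$ the drift vanishes and the diffusion coefficient is constant. Outside $[-R,R]$, keep that constant and use a smooth inward drift equal to $-\operatorname{sgn}(u)$ for $|u|\ge R+1$.

These models belong to $\mathcal D$, have $1\le\sigma^2\le4$, and satisfy the assumptions of [3]. Their speed densities lie between numerical constants on $[-R,R]$ and have bounded mass outside. For large $R$, their invariant densities are therefore at least $c/R$ on $[-R,R]$.

From a point of $[-R/2,R/2]$, the probability of leaving $[-R,R]$ before time $n$ tends to $0$ as $R\to\infty$. The convergence is uniform in the point and in $\theta$. For large $R$ and such starting points, (16) persists with a smaller $c$, and the total variation distance is at most $1/4$.

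Given $Y_i=u$, the past and the future are independent copies of the process started at $u$. For $u\in J^0_j\cap[-R/2,R/2]$, the conditional laws of the data under $\theta$ and $\theta'$ are thus within $1/2$ in total variation. The triangle inequality and (16) give
$$\mathbb E_\theta(d_i\mid Y_i=u)+\mathbb E_{\theta'}(d_i\mid Y_i=u)\ge c\,\varepsilon\ell/\sqrt h.$$

Draw the signs $\theta_j$ independently and uniformly. The sets $J^0_j$ fill at least a sixteenth of $[-R/2,R/2]$. Integrating in $u$ shows that the Bayes risk for $d_i$ is at least $c\varepsilon\ell/\sqrt h$. The prior does not depend on $i$, so the same bound holds for the average loss. Choosing the family with the larger separation proves the theorem. The argument for the second family also applies to a continuous record. ∎

## 7. Proof of Lemma 4

*Reduction to finitely many intervals.* Let $R=r_{n^3}(X_0)$ and $V=V_{n^3}(X_0)$. Divide $V$ into $n^7$ intervals of equal $\pi$-measure, which we call pieces. By (8), a transition of duration at least $1$ from a point of $V$ lands in a given piece with probability at most $6n^{-4}$. Using also (9) and Markov's inequality, we see that with probability at least $1-C/n$:

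- all observations lie in $V$, in distinct pieces;
- $\sum_{k\in K}\{P_1\mathbf 1_{V^c}(X_k)+P_{h-1}\mathbf 1_{V^c}(X_{k+1})\}\le1$.

On this event, replace $I$ and $J$ by the unions of the pieces they contain. Move $y$ to an endpoint of its piece, or to the nearest endpoint of $V$ if $y\notin V$. This changes $N(I,J)$, $A^+(I,J)$ and the sum in (b) by at most a numerical constant. It does not increase $N(I)$ or $N^*(I)$. Since (b) is trivial when $N(I)=0$, these changes can be absorbed in $\kappa$.

Given $X_0$, there remain at most $Cn^{28}$ deterministic choices of $(I,J)$ or $(I,y)$. The deviation bounds below are conditional on $X_0$.

*Proof of (a).* Write $N=N(I,J)$ and $A=A^+(I,J)$. Successive conditioning gives
$$\mathbb E\exp\{\lambda N-(e^\lambda-1)A\}\le1,\qquad\lambda\in\mathbb R.$$
Fix $l\in\{0,\dots,n\}$ and $a>0$. Consider the events $\{N=l,\ \sqrt A\ge\sqrt l+a\}$ and $\{N=l,\ \sqrt A\le\sqrt l-a\}$. Put $A_0=(\sqrt l\pm a)^2$ accordingly and take $e^\lambda=l/A_0$, passing to the limit if $l$ or $A_0$ vanishes. On the event considered, the exponent is at least
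$$l\ln(l/A_0)-l+A_0\ge(\sqrt l-\sqrt{A_0})^2=a^2.$$
Thus $\mathbb P(|\sqrt N-\sqrt A|\ge a)\le2(n+1)e^{-a^2}$. A union bound with $a^2=C\ln n$ proves (a) for $A^+$.

The assertion for $A^-$ is the same assertion for the reversed sequence $(X_{n-h+1},\dots,X_0)$, which has the same law.

*Proof of (b).* Sort the indices $k\in K$ with $X_{k+1}\in I$ into classes. The $l$th such index of the block $K_j$ goes to the class $(l,\ j\bmod2)$. The class of $k$ is known at time $k+1$. Two indices in the same class differ by more than $h$, so each summand is determined before the next one of its class is selected.

Given the past at time $k+1$, the summand is centred and lies in an interval of length one. Let $S$ be the sum over a given class and $N'$ the size of that class. Hoeffding's lemma gives $\mathbb E\exp(\lambda S-\lambda^2N'/8)\le1$. Considering each value of $N'$ separately, we get
$$\mathbb P\big(|S|>a\sqrt{N'}\big)\le2ne^{-2a^2}.$$
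Take $a^2=C\ln n$ and a union bound over the classes, $I$ and $y$. At most $2N^*(I)$ classes are nonempty, and their sizes add up to $N(I)$. The Cauchy–Schwarz inequality now gives (b).

*Proof of (c).* We first show that
$$p_1(z',z)\le C\ln(n)\,\{G_1(z',z)+r_1(z)/n\},\qquad z,z'\in V. \tag{17}$$
By (8), the function $u\mapsto p_u(z',z)$ is bounded by $6n^3r_1(z)$ on the disc $|u-1|\le1/2$. Its Taylor polynomial $Q$ at $1$, of degree $d=\lceil C\ln n\rceil$, therefore approximates it within $r_1(z)/n$ on $[3/4,5/4]$.

The function $Q(1+\frac14\cos\vartheta)\sin\vartheta$ is a trigonometric polynomial of degree at most $d+1$. Bounding each of its Fourier coefficients by its $L^1$ norm gives $|Q(1)|\le Cd\int_{3/4}^{5/4}|Q|$. Since $p_u\ge0$ and $\int_{3/4}^{5/4}p_u\,du\le CG_1$, this proves (17).

It remains to bound the block sums of $f=G_1(\cdot,z)$. For every starting point $z'$,
$$\sum_{l=0}^{h-1}P_lf(z')=\int_0^\infty p_u(z',z)\sum_{l\le u\wedge(h-1)}e^{-(u-l)}\,du\le CG_h(z',z)\le Cr_h(z).$$
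We now use Khas'minskii's moment argument (see [5], Chapter 3). Expand the $q$th power of a block sum over ordered $q$-tuples of indices and apply the Markov property. This bounds the $q$th moment by $q!\,(Cr_h(z))^q$. Consequently,
$$\mathbb P\Big(\sum_{k\in K_j}G_1(X_{k+1},z)>a\,r_h(z)\Big)\le2e^{-ca}.$$

Take $a=C\ln n$ and a union bound over the blocks and over a grid of $V$ with mesh $R/n^4$. Both $G_1(z',\cdot)$ and $r_h$ are $1$-Lipschitz, and $hR/n^4\le2r_1(z)$ on $V$ by (8). The bound therefore extends from the grid to all $z\in V$. Summing (17) over a block gives (c). ∎
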